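\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\let\pa\partial

\title[A dimension-free residual estimate]{A dimension-free residual estimate and error bounds for Inf-Sup networks under bounded anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Error bounds for neural PDE solvers rest on an estimate of the error by the residual. For Bellman and Isaacs equations outside the Cordes range, the classical estimates measure the residual in $L^q$ with $q$ of the order of the dimension $d$. We prove an $L^q$ estimate whose exponent and constant are both independent of $d$. It holds for elliptic resolvents and parabolic operators with bounded drift and a measurable diffusion matrix satisfying $\tr A-d-\log\det A\le K$, for any fixed $K$. It allows homogeneous Dirichlet conditions on Lipschitz domains, and homogeneous Neumann or Robin conditions on smooth convex domains. Without drift, it holds for all $q>1$ with $q-1-\log q>K$, and this threshold is optimal. Uniform ellipticity alone does not suffice. As an application, we bound the error of Inf-Sup networks for nonlinear Dirichlet problems of this class on convex domains, assuming a classical solution and bounded network classes. The required sample size is polynomial in the dimension, the inverse accuracy, the number of parameters and the network bounds. The approximation error and the training gap remain as terms in the estimate.
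\end{abstract}

\maketitle

\section{Introduction}

Neural PDE solvers such as physics-informed networks \cite{RPK} and the deep Galerkin method \cite{SS} are attractive in high dimensions because their losses are averages, which can be sampled without a mesh. The Inf-SupNet of Huo and Liu \cite{HL} is a solver of this kind. It minimizes the boundary mismatch and imposes the equation through a multiplier represented by a second network. For the Poisson equation, Huo and Liu bound its error by an approximation error, a sampling error and a duality gap. Their experiments also include a nonlinear equation.

To be useful in high dimensions, such an analysis must convert a small averaged residual into a small error at a rate that does not deteriorate with $d$. For a nonlinear equation, the error $w$ satisfies a linear equation involving an operator
\[
Lw=A(x):D^2w+b(x)\cdot\nabla w .
\]
The coefficients depend on the network. For Bellman and Isaacs equations they are only measurable, and there is no divergence structure. The general tool in this setting is Aleksandrov's estimate, which uses the $L^d$ norm of the residual. For a bounded residual with mean square $\delta$, it gives an error of order $\delta^{1/d}$. It therefore certifies accuracy $\varepsilon$ only from a loss of order $\varepsilon^d$.

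We show that the exponent is governed by the \emph{anisotropy}
\begin{equation}\label{eq:K}
\cK(A)=\tr A-d-\log\det A
\end{equation}
of the symmetric positive definite matrix $A$. For $K\ge0$, let $q_*(K)\ge1$ be the root of
\begin{equation}\label{eq:qstar}
q-1-\log q=K .
\end{equation}
In its simplest form, our main estimate states that
\[
\|w\|_{L^q(\R^d)}\le C(K,q)\,\|w-A:D^2w\|_{L^q(\R^d)},\qquad w\in C_c^2(\R^d),
\]
for every $d$, every measurable $A$ with $\cK(A)\le K$, and every $q>q_*(K)$. The number $K$ need not be small.

When the eigenvalues of $A$ lie in a fixed compact subset of $(0,\infty)$, $\cK(A)$ is comparable to the squared Frobenius norm $|A-I|_F^2$. It is thus bounded independently of $d$ for uniformly elliptic perturbations of $I$ of bounded rank, in directions that may depend arbitrarily on $x$. It is also bounded when all eigenvalues are $1+O(d^{-1/2})$.

{\bf Contribution.} The results are as follows.
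\begin{itemize}
\item We prove a dimension-free $L^q$ estimate for elliptic resolvents and parabolic operators with bounded anisotropy and drift, under homogeneous boundary and initial conditions (Theorem \ref{thm:main}).
\item We deduce a stability estimate on convex domains that allows a boundary mismatch, given a Lipschitz bound on the error (Theorem \ref{thm:stab}).
\item We bound the error of Inf-SupNet for nonlinear Dirichlet problems of bounded anisotropy on convex domains, assuming a classical solution and bounded network classes. The rate is independent of $d$ and the sample size is polynomial (Theorem \ref{thm:err}).
\item We show that $q_*(K)$ cannot be lowered, and that under uniform ellipticity alone the constant can be exponential in $d$ for every fixed $q$ (Propositions \ref{prop:sharp} and \ref{prop:curse}).
\end{itemize}

\subsection*{Related work} We discuss neural error bounds, estimates for rough coefficients, and the ideas used in the proof.

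\subsection*{Error Bounds:}
Residual minimization for linear problems is analyzed in \cite{SZK,MZ}. Chen and Liu \cite{CL} extend the Inf-Sup decomposition to well-posed linear problems, and note that their analysis needs linearity. Recent nonlinear estimates \cite{CKK,CDG} use monotonicity and a variational form. Wang, Li, He and Wang \cite{WLHW} show that a class of Hamilton--Jacobi--Bellman equations with superlinear Hamiltonians requires a residual exponent growing with $d$. Our bound on the drift excludes that mechanism.

\subsection*{Estimates for Rough Coefficients:}
The estimates of Aleksandrov \cite[Section 9.1]{GT} and Krylov \cite{Kr} use the exponents $d$ and $d+1$. Fabes and Stroock \cite{FS} and Kuo and Trudinger \cite{KT} lower the elliptic exponent. These results bound the maximum of the error, which is impossible with $q<d/2$ even for the Laplacian.

The closest dimension-free result is the $L^2$ theory under the Cordes condition \cite{Ta}, applied to Bellman equations by Smears and S\"uli \cite{SmS}. It also controls second derivatives, which we do not. It is perturbative, however: a scalar multiple of $A$ must lie at Frobenius distance less than $1$ from $I$. We know of no earlier estimate for measurable coefficients, with exponent and constant independent of $d$, that allows an arbitrary bounded distance.

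\subsection*{Sources of the Proof:}
As in \cite{FS}, we prove higher integrability of an adjoint solution by an argument of Gehring type \cite{Ge}. A decomposition into cubes would lose factors exponential in $d$. We use instead the Wasserstein projection onto densities below a given level, studied in \cite{MRS,DMSV}. Its linear counterpart is partial balayage \cite{GuS}, and we do not claim the general idea of replacing cubes by such a sweeping.

Testing an equation with a transport potential is familiar from gradient flows \cite{AGS} and compensated integrability \cite{Se}. The relation \eqref{eq:qstar} also appears in the sharp one-dimensional Gehring lemma of Beznosova and Reznikov \cite{BR}. The new step is to test the adjoint equation with the potential of the projection. This gives the entropy inequality \eqref{eq:entropy} at every level $\Lambda>1$, with constant exactly $K$.

\subsection*{Organization}
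Section 2 describes the problems and the method. Section 3 proves the dimension-free estimate, and Section 4 applies it to the error of Inf-SupNet. Section 5 gives the two examples on optimality, and Section 6 concludes. The appendix contains two auxiliary results.

\noindent\textbf{Notations.}
The norms $\|\cdot\|_q$ and $\|\cdot\|_{q,\pa}$ refer to the uniform \emph{probability} measures on the domain and on its boundary. The inner product of $\|\cdot\|_2$ is $(\cdot,\cdot)$. Integrals and $|E|$ refer to unnormalized measures. We write $n$ for the outer normal, $w_+=\max(w,0)$ and $A:X=\tr(AX)$. The Hessian of a convex function is its almost everywhere Hessian in the sense of Aleksandrov. The exponent $q$ is always finite.

\section{The problem and the method}

\subsection{Problems of bounded anisotropy}
Consider the Dirichlet problem
\begin{equation}\label{eq:pde}
\cA u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\pa\Omega,
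\end{equation}
and assume that it has a solution $u^*\in C^2(\overline\Omega)$. We fix the length scale by requiring $\Omega\subset\{|x|<\sqrt d\}$. This includes the unit ball and the cube $(-1,1)^d$.

The function $\cK$ is convex. It is the sum of $t-1-\log t\ge0$ over the eigenvalues $t$ of $A$. Hence
\begin{equation}\label{eq:eig}
\cK(A)\le K\quad\Longrightarrow\quad e^{-K-1}I\le A\le q_*(K)I .
\end{equation}

\begin{definition}
Problem \eqref{eq:pde} is of \emph{class $(K,B)$} if, for every $u\in C^2(\overline\Omega)$, there are bounded measurable $A,b,c$ with
\begin{equation}\label{eq:class}
\cK(A)\le K,\qquad |b|\le B,\qquad c\ge0,
\end{equation}
such that $w=u-u^*$ satisfies $|cw-Lw|\le|\cA u-f|$ almost everywhere.
\end{definition}

The main examples are the Isaacs operators
\[
\cA u=\sup_\alpha\inf_\beta\big(c^{\alpha\beta}u-A^{\alpha\beta}:D^2u-b^{\alpha\beta}\cdot\nabla u-f^{\alpha\beta}\big),
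\]
with countable control sets and uniformly bounded measurable coefficients satisfying \eqref{eq:class}. Indeed, $\cA u-\cA u^*$ lies between the extreme values of $cw-Lw$ over a compact convex set of admissible triples $(A,b,c)$. It therefore equals the value at one such triple, which can be selected measurably in $x$. Linear and Bellman operators are special cases. For instance,
\begin{equation}\label{eq:dom}
\cA u=-\Delta u-(k-1)\lambda_{\max}(D^2u),\qquad k\ge1,
\end{equation}
has $B=0$, $K=k-1-\log k$ and $q_*(K)=k$ in every dimension. For $k>2$ and large $d$ it violates the Cordes condition.

\subsection{The Inf-Sup network}
Up to the normalization of the measures, the Lagrangian of \cite{HL} is
\[
\cL(u,v)=\tfrac12\|u-g\|_{2,\pa}^2+(\cA u-f,v).
\]
Let $\hat\cL$ be its empirical version, computed from $N$ independent uniform points in $\Omega$ and $N$ on $\pa\Omega$. The method applies descent and ascent steps to
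\[
\min_{u\in\cU}\max_{v\in\cV}\hat\cL(u,v),
\]
where $\cU\subset C^2(\overline\Omega)$ and $\cV\subset C(\overline\Omega)$ are classes of networks. Our bounds hold for every pair $(u_n,v_n)\in\cU\times\cV$, whichever optimizer produced it.

\section{Theoretical results}

\subsection{The dimension-free estimate}
We allow either of two boundary hypotheses on a function $w$.
\begin{itemize}
\item[(D)] $\Omega$ is a bounded Lipschitz domain and $w\le0$ on $\pa\Omega$.
\item[(R)] $\Omega$ is bounded, smooth and convex, and $\min(w,\pa_nw)\le0$ on $\pa\Omega$.
\end{itemize}
The inequality in (R) holds for both $w$ and $-w$ if $\alpha w+\beta\pa_nw=0$, where $\alpha,\beta\ge0$ are functions with $\alpha+\beta>0$. It thus covers homogeneous Neumann, Robin and mixed conditions. The size of $\Omega$ plays no role in this section.

\begin{theorem}\label{thm:main}
Let $K\ge0$ and $q>q_*(K)$. There is a constant $C$, depending only on $K$ and $q$, with the following property. Let $d\ge1$ and $\lambda>0$, and let $A,b$ be measurable with
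\begin{equation}\label{eq:hyp}
\cK(A)+\frac{|b|^2}{2\lambda}\le K .
\end{equation}
Then every $w\in C^2(\overline\Omega)$ satisfying {\rm(D)} or {\rm(R)} obeys
\begin{equation}\label{eq:ell}
\lambda\|w_+\|_q\le C\,\|(\lambda w-Lw)_+\|_q .
\end{equation}
Suppose instead that $w\in C^2(\overline\Omega\times[0,T])$ satisfies {\rm(D)} or {\rm(R)} at all times and that $w(\cdot,0)\le0$. Then, with $A,b$ allowed to depend on time and with norms over $\Omega\times(0,T)$,
\begin{equation}\label{eq:par}
\lambda\|w_+\|_q\le C\,\|(\pa_tw+\lambda w-Lw)_+\|_q .
\end{equation}
\end{theorem}

\begin{remark}
A bounded drift does not change the parabolic threshold. Suppose $\cK(A)\le K$, $|b|\le B$ and $q>q_*(K)$. Choose $\lambda$ so large that $q>q_*(K+B^2/(2\lambda))$, and apply \eqref{eq:par} to $e^{-\lambda t}w$. This gives $\|w_+\|_q\le C(K,B,q,T)\|(\pa_tw-Lw)_+\|_q$.
\end{remark}

The proof estimates the multiplier $\rho$ whose pairing with the residual bounds the integral of the error over a given set. We first decompose a density at a level $\Lambda$.

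\subsection{A decomposition by optimal transport}
Let $G\subset\R^d$ be a bounded convex domain and let $\Lambda>1$. For continuous $P\ge0$ on $\overline G$ and $0\le\rho\in L^1(G)$, set
\[
\psi_P(x)=\min_{y\in\overline G}\Big(P(y)+\tfrac12|x-y|^2\Big)\quad(x\in\R^d),\qquad
J(P,\rho)=\int_G\psi_P\,\rho-\Lambda\int_GP .
\]
Let $E(\rho)=\sup_PJ(P,\rho)$. Then $E\ge0$ and $E(0)=0$. This is the dual problem of the projection in \cite{MRS,DMSV}. We prove the properties that we need.

\begin{lemma}\label{lem:dec}
Suppose $\int_G\rho\le|G|$. Then $J(\cdot,\rho)$ has a maximizer $P$. Put $\psi=\psi_P$, $\varphi=\frac12|x|^2-\psi$ and $S=\{P>0\}$. The following hold.
\begin{itemize}
\item[(a)] The function $\varphi$ is convex on $\R^d$, and $\nabla\varphi\in\overline G$ almost everywhere.
\item[(b)] Almost everywhere in $G\setminus S$, we have $\nabla\psi=0$, $D^2\varphi=I$ and $\rho\le\Lambda$.
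\item[(c)] We have $\int_S\rho=\Lambda|S|$, and $\det D^2\varphi=\rho/\Lambda$ holds $\rho$-almost everywhere in $S$.
\item[(d)] For every Borel set $F\subset G$,
\[
\int_G\psi\,(\rho-1_F)\ge\frac12\int_G|\nabla\psi|^2\rho .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given $P$, let $\tilde P(y)=\max_{x\in\overline G}(\psi_P(x)-\frac12|x-y|^2)_+$. Then $\tilde P\le P$ and $\psi_{\tilde P}\ge\psi_P$ on $\overline G$, so $J(\tilde P,\rho)\ge J(P,\rho)$. The Lipschitz constant of $\tilde P$ is at most $\operatorname{diam}G$. Subtracting $\min\tilde P$ does not decrease $J$, because $\int\rho\le\Lambda|G|$. A maximizer therefore exists by the Arzel\`a--Ascoli theorem.

The formula
\[
\varphi(x)=\max_{y\in\overline G}\big(x\cdot y-\tfrac12|y|^2-P(y)\big)
\]
proves (a). It also shows that, wherever $\varphi$ is differentiable, $Y(x)=\nabla\varphi(x)$ is the unique minimizer in the definition of $\psi(x)$.

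Let $\nu$ be the image of $\rho\,dx$ under $Y$. If $h$ is continuous and $P+th\ge0$ for small $t>0$, differentiating $J(P+th,\rho)$ at $t=0$ gives $\int h\,d\nu\le\Lambda\int_Gh$. Every $h\ge0$ is admissible, and so is every $h$ with compact support in the relatively open set $S$. Thus
\[
\nu\le\Lambda\,dx\quad\text{on }\overline G,\qquad \nu=\Lambda\,dx\quad\text{on }S .
\]

If $x\in\overline G\setminus S$, then $\psi(x)=0$ and the unique minimizer is $Y(x)=x$. Hence $\rho1_{G\setminus S}\,dx\le\nu\le\Lambda\,dx$. Also, $\nabla\psi$ and $D^2\psi$ vanish at every density point of $\{\psi=0\}$ at which $\psi$ has a second-order expansion. This proves (b).

Suppose that $x\in S$ and $y=Y(x)\notin S$. Then $x$ and $y$ are distinct subgradients at $y$ of the Legendre transform $\varphi^*$, which is finite on $\overline G$. Such points $y$ form a Lebesgue null set, and hence a $\nu$-null set. It follows that $Y$ transports $\rho1_S$ to $\Lambda1_S$. Conservation of mass and Proposition \ref{prop:mccann} give (c).

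Finally, $\psi=P(Y)+\frac12|\nabla\psi|^2$ almost everywhere, so
\[
\int_G\psi\rho=\Lambda\int_GP+\frac12\int_G|\nabla\psi|^2\rho .
\]
Since $0\le\psi\le P$ on $\overline G$ and $\Lambda>1$, this gives (d).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Both sides of each estimate carry the same normalization, so we may use Lebesgue measure. Extend $(A,b)$ by $(I,0)$ and mollify. Condition \eqref{eq:hyp} defines a compact convex set, so it is preserved. For fixed $w$, the right-hand sides converge by dominated convergence. We may therefore assume that the coefficients are smooth. Let $G=\Omega$ in case (R), and let $G$ be a ball containing $\overline\Omega$ in case (D).

\subsubsection*{A discrete problem and its adjoint}
We treat both estimates through one scheme. Let $m\ge1$ and $\kappa\ge0$, and let $L_1,\dots,L_m$ have smooth coefficients $A_k,b_k$ satisfying \eqref{eq:hyp}. Let $R_k$ be the inverse of $\kappa+\lambda-L_k$ in $G$ with zero normal derivative. By standard theory for smooth coefficients \cite[Section 6.7]{GT}, \cite[Section 2.4]{Gr}, $R_k$ is positive and bounded on $L^s(G)$ for $1<s<\infty$. We use no quantitative bound on these norms.

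For $h=(h_1,\dots,h_m)$, define $\mathcal Th=(z_1,\dots,z_m)$ by
\[
z_0=0,\qquad z_k=R_k(\kappa z_{k-1}+\lambda h_k).
\]
Regard $h$ and $z$ as functions on $X=G\times\{1,\dots,m\}$, with Lebesgue times counting measure. Since $R_k1=(\kappa+\lambda)^{-1}$, the operator $\mathcal T$ is a positive contraction on $L^\infty(X)$. We claim that
\begin{equation}\label{eq:T}
\|\mathcal Th\|_{L^q(X)}\le C(K,q)\|h\|_{L^q(X)} .
\end{equation}

Fix a Borel set $F\subset X$ with slices $F_k$, and define
\[
\rho_{m+1}=0,\qquad \rho_k=R_k^*(\kappa\rho_{k+1}+\lambda1_{F_k}).
\]
Then $\rho\ge0$, and $\rho\in L^s(X)$ for all finite $s$. Summation by parts in $k$ gives
\begin{equation}\label{eq:dual}
\int_F\mathcal Th=\int_Xh\rho .
\end{equation}
The identity $(\kappa+\lambda)\int\rho_k=\kappa\int\rho_{k+1}+\lambda|F_k|$ shows that
\begin{equation}\label{eq:mass}
\int_G\rho_k\le|G|,\qquad \int_X\rho\le|F| .
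\end{equation}
If $\psi$ is smooth and $\pa_n\psi\ge0$, the maximum principle gives $R_k(\kappa+\lambda-L_k)\psi\le\psi$. Integrating against $\kappa\rho_{k+1}+\lambda1_{F_k}$, we obtain
\begin{equation}\label{eq:test}
-\int_G\rho_kL_k\psi+\lambda\int_G\psi(\rho_k-1_{F_k})+\kappa\int_G\psi(\rho_k-\rho_{k+1})\le0 .
\end{equation}

\subsubsection*{The entropy inequality}
Fix $\Lambda>1$. Let $P_k,\psi_k,\varphi_k,S_k$ be given by Lemma \ref{lem:dec} for $\rho_k$. A mollification $\varphi_k^\epsilon$ is convex and has its gradient in $\overline G$. Since $G$ is convex,
\[
\pa_n\big(\tfrac12|x|^2-\varphi_k^\epsilon\big)=(x-\nabla\varphi_k^\epsilon)\cdot n\ge0\quad\text{on }\pa G .
\]
So \eqref{eq:test} applies to $\frac12|x|^2-\varphi_k^\epsilon$. As $\epsilon\to0$, the functions converge uniformly, and their gradients converge boundedly almost everywhere. Moreover, $0\le A_k:D^2\varphi_k^\epsilon\to A_k:D^2\varphi_k$ almost everywhere. Fatou's lemma and Lemma \ref{lem:dec}(d) yield
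\begin{equation}\label{eq:slice}
\int_G\Big(A_k:(D^2\varphi_k-I)-b_k\cdot\nabla\psi_k+\frac\lambda2|\nabla\psi_k|^2\Big)\rho_k
+\kappa\int_G\psi_k(\rho_k-\rho_{k+1})\le0 .
\end{equation}

The first integrand vanishes almost everywhere outside $S_k$, by Lemma \ref{lem:dec}(b). To estimate it on $S_k$, let $H$ be positive definite and apply $t-1\ge\log t$ to the eigenvalues of $A^{1/2}HA^{1/2}$. This gives
\[
A:(H-I)\ge\log\det H-\cK(A).
\]
We also have $-b\cdot\xi+\frac\lambda2|\xi|^2\ge-|b|^2/(2\lambda)$. By Lemma \ref{lem:dec}(c) and \eqref{eq:hyp}, the first integral in \eqref{eq:slice} is therefore at least
\[
\int_{S_k}\rho_k\Big(\log\frac{\rho_k}\Lambda-K\Big).
\]
For the second integral,
\[
\int_G\psi_k(\rho_k-\rho_{k+1})=J(P_k,\rho_k)-J(P_k,\rho_{k+1})\ge E(\rho_k)-E(\rho_{k+1}).
\]
These lower bounds sum to $E(\rho_1)\ge0$. Let $S\subset X$ be the set with slices $S_k$. Summing \eqref{eq:slice} over $k$ and using Lemma \ref{lem:dec}(b),(c), we find
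\begin{equation}\label{eq:entropy}
\rho\le\Lambda\ \text{ a.e. outside }S,\qquad \int_S\rho=\Lambda|S|,\qquad
\int_S\rho\log\frac\rho\Lambda\le K\int_S\rho .
\end{equation}

\subsubsection*{From entropy to $L^q$}
Let $s=(q+q_*(K))/2$ and $s'=s/(s-1)$. A set $S$ satisfying \eqref{eq:entropy} exists for every $\Lambda>1$. Lemma \ref{lem:gehring} in the appendix and \eqref{eq:mass} thus give
\[
\int_X\rho^{s'}\le C(K,q)|F| .
\]
Take $F=\{\mathcal T|h|>t\}$. By \eqref{eq:dual} and H\"older's inequality,
\[
t|F|\le C|F|^{1/s'}\|h\|_{L^s(X)} .
\]
So $\mathcal T$ is of weak type $(s,s)$, with a constant depending only on $K$ and $q$. Marcinkiewicz interpolation with the $L^\infty$ bound proves \eqref{eq:T}.

\subsubsection*{Comparison}
For \eqref{eq:ell}, take $m=1$, $\kappa=0$, $w_0=0$, $w_1=w$ and $L_1=L$. For \eqref{eq:par}, take $\kappa=m/T$, and let $w_k$ and $L_k$ be $w$ and $L$ at time $kT/m$. Put
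\[
r_k=\kappa(w_k-w_{k-1})+\lambda w_k-L_kw_k .
\]
Choose smooth $h_k\ge0$ on $\overline G$ with $\lambda h_k\ge r_k$ on $\overline\Omega$, and let $z=\mathcal Th\ge0$.

We show by induction that $w_k\le z_k$. If $w_{k-1}\le z_{k-1}$, then $(\kappa+\lambda-L_k)(w_k-z_k)\le0$ in $\Omega$. A positive maximum of $w_k-z_k$ can then occur only on $\pa\Omega$, at a point where $w_k>0$. This contradicts (D). In case (R), Hopf's lemma also gives $\pa_nw_k>0$ there, which is again a contradiction.

Now let $\lambda h_k$ tend to $(r_k)_+1_\Omega$ in $L^q(G)$. By \eqref{eq:T},
\[
\lambda^q\sum_{k=1}^m\int_\Omega(w_k)_+^q\le C^q\sum_{k=1}^m\int_\Omega(r_k)_+^q .
\]
In the elliptic case this is \eqref{eq:ell}. In the parabolic case, divide by $m$ and let $m\to\infty$ to obtain \eqref{eq:par}. \qed

\section{Error analysis}

\subsection{Stability with a boundary mismatch}
To apply Theorem \ref{thm:main} to Inf-SupNet, we must remove the term $\lambda w$ and allow nonzero boundary values.

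\begin{theorem}\label{thm:stab}
For all $K,B\ge0$ there is a finite $q_0(K,B)$, with $q_0(K,0)=q_*(K)$, such that the following holds for $q>q_0(K,B)$. Let $\Omega\subset\{|x|<\sqrt d\}$ be a convex domain, and let $A,b,c$ be bounded measurable coefficients satisfying \eqref{eq:class}. If $w\in C^2(\overline\Omega)$, $|w|\le M$ and $\sqrt d\,|\nabla w|\le M$, then
\begin{equation}\label{eq:stab}
\|w\|_q\le C\Big(\|cw-Lw\|_q+M^{2/3}\big(d^{1/q}\|w\|_{q,\pa}\big)^{1/3}\Big).
\end{equation}
The constant $C$ depends only on $K$, $B$ and $q$.
\end{theorem}

\begin{proof}
We may exhaust $\Omega$ by smooth convex domains, since their volume and surface measures converge weakly. We may also mollify the coefficients. So assume that both are smooth. By symmetry it suffices to estimate $w_+$. Let $N_\lambda$ and $D_\lambda$ be the Neumann and Dirichlet inverses of $\lambda-L$ in $\Omega$. Then $0\le D_\lambda\le N_\lambda$.

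\emph{Step 1: choice of $\lambda$.}
Put $a=e^{-K-1}$ and $\gamma=1+B^2/a^2$. By \eqref{eq:eig},
\[
Le^{\gamma|x|^2/d}\ge\frac{2\gamma}d\Big(ad-B|x|+\frac{2\gamma a}d|x|^2\Big)e^{\gamma|x|^2/d}\ge\gamma a .
\]
Comparison with $(e^\gamma-e^{\gamma|x|^2/d})/(\gamma a)$ gives $D_\lambda1\le C_0$, where $C_0=C_0(K,B)$.

If $s>q_*(K+B^2/(2\lambda))$, Theorem \ref{thm:main} bounds $\lambda N_\lambda$ on $L^s$ by a constant $C_s$ independent of $d$. For $q>s$, Riesz--Thorin interpolation gives
\[
\|\lambda D_\lambda\|_{L^q\to L^q}\le C_s^{s/q}(C_0\lambda)^{1-s/q}.
\]
If $B=0$ and $q>q_*(K)$, fix $s\in(q_*(K),q)$. Then $C_s$ does not depend on $\lambda$, and we take $\lambda$ small. If $B>0$, fix $\lambda=\min(1,1/(2C_0))$, then fix $s$, and take $q_0(K,B)$ large. In either case we have $\lambda=\lambda(K,B,q)\in(0,1]$ with
\begin{equation}\label{eq:contr}
\|\lambda D_\lambda\|_{L^q\to L^q}\le\tfrac34,\qquad \|N_\lambda\|_{L^q\to L^q}\le C .
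\end{equation}

\emph{Step 2: extension of the boundary values.}
Let $\ell=M/\sqrt d$, which is a Lipschitz constant for $w$. Define
\[
h(x)=\max_{y\in\pa\Omega}\big(w(y)-2\ell|x-y|\big)_+ .
\]
If $\bar x$ is a boundary point nearest to $x$, then $|y-\bar x|\le2|x-y|$ for all $y\in\pa\Omega$. Hence $h(x)\le w_+(\bar x)$.

Let $r$ be the inradius of $\Omega$. Up to the cut locus, the normal coordinates $(y,t)\mapsto y-tn(y)$ have $t\le r$, and their Jacobian is at most $1$ by convexity. Thus $\int_\Omega h^q\le r\int_{\pa\Omega}|w|^q$. If $x_0$ is the center of a largest inscribed ball, then
\[
d|\Omega|=\int_{\pa\Omega}(x-x_0)\cdot n\ge r|\pa\Omega| .
\]
It follows that
\begin{equation}\label{eq:h}
\|h\|_q\le\eta:=d^{1/q}\|w\|_{q,\pa} .
\end{equation}

\emph{Step 3: a supersolution.}
Fix $\delta\in(0,1]$ and $y\in\pa\Omega$. Put $\mu=\delta^{-2}\ge\lambda$ and $Z(x)=|x-y|^2/d$. Then $\pa_nZ\ge0$ and $LZ\le C_1:=2q_*(K)+4B$. Since $h\ge w(y)-M(\delta+Z/\delta)$, the function
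\[
\underline z=w(y)-M\big((1+C_1)\delta+Z/\delta\big)
\]
satisfies $(\mu-L)\underline z\le\mu h$ and $\pa_n\underline z\le0$. Hence $\underline z\le\mu N_\mu h\le\mu N_\lambda h$. Evaluating at $y$, we obtain
\[
w\le(1+C_1)M\delta+\delta^{-2}N_\lambda h\quad\text{on }\pa\Omega .
\]

Let $\Phi\ge|cw-Lw|+\lambda w_+$ be smooth on $\overline\Omega$, and set
\[
V=(1+C_1)M\delta+\delta^{-2}N_\lambda h+D_\lambda\Phi\ge0 .
\]
Then $w\le V$ on $\pa\Omega$, and $(\lambda-L)w\le\Phi\le(\lambda-L)V$ wherever $w>0$. So $w-V$ has no positive maximum, and $w_+\le V$.

Let $\Phi$ decrease to its lower bound. By \eqref{eq:contr} and \eqref{eq:h},
\[
\|w_+\|_q\le C\big(M\delta+\delta^{-2}\eta+\|cw-Lw\|_q\big)+\tfrac34\|w_+\|_q .
\]
If $0<\eta\le M$, choose $\delta=(\eta/M)^{1/3}$. If $\eta=0$, let $\delta\to0$. If $\eta>M$, then \eqref{eq:stab} follows from $|w|\le M$.
\end{proof}

\begin{remark}
For a problem of class $(K,B)$ and a trial function with exact boundary values, $M$ disappears from \eqref{eq:stab}. With $q'=q/(q-1)$, we get
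\[
\|u-u^*\|_q\le C\sup_{\|v\|_{q'}\le1}(\cA u-f,v).
\]
This is a nonlinear inf-sup condition with a dimension-free constant. For general boundary values, a term linear in $\|w\|_{q,\pa}$ cannot be expected, because the elliptic measure of $L$ may be singular \cite{MMS}.
\end{remark}

\subsection{Error decomposition and bounds}
Assume that, for all $u\in\cU$ and $v\in\cV$,
\begin{equation}\label{eq:M}
|u-u^*|,\quad \sqrt d\,|\nabla(u-u^*)|,\quad |\cA u-f|,\quad |v|\ \le\ M\qquad\text{in }\Omega .
\end{equation}
We use the three-part decomposition of \cite{HL}, with the first two terms taken uniformly over the classes:
\begin{align*}
I_{NN}&=\inf_{u\in\cU}\Big(\tfrac12\|u-g\|_{2,\pa}^2+M\|\cA u-f\|_2\Big)+M\sup_{u\in\cU}\inf_{v\in\cV}\|\cA u-f-v\|_2,\\
I_{MC}&=2\sup_{\cU\times\cV}|\cL-\hat\cL|,\\
I_{GP}&=\sup_{v\in\cV}\hat\cL(u_n,v)-\inf_{u\in\cU}\hat\cL(u,v_n).
\end{align*}

\begin{theorem}\label{thm:err}
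Let \eqref{eq:pde} be of class $(K,B)$ on a convex domain $\Omega\subset\{|x|<\sqrt d\}$, with solution $u^*\in C^2(\overline\Omega)$. Assume \eqref{eq:M}, and fix $q\ge2$ with $q>q_0(K,B)$. Then every $(u_n,v_n)\in\cU\times\cV$ satisfies
\begin{equation}\label{eq:err}
\|u_n-u^*\|_2\le\|u_n-u^*\|_q\le C(K,B,q)\,M\left(\frac{d\,(I_{NN}+I_{MC}+I_{GP})}{M^2}\right)^{1/(3q)} .
\end{equation}
Suppose also that $\cU\times\cV$ is parametrized by $[-1,1]^W$. Suppose that, for some $\Theta\ge1$, the point values of $u$, $\cA u$ and $v$ are $M\Theta$-Lipschitz in the parameters for the maximum norm. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:mc}
I_{MC}\le C'M^2\sqrt{\frac{W\log(3\Theta N)+\log(4/\delta)}N},
\end{equation}
where $C'$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $r=\cA u_n-f$. For all $u\in\cU$ and $v\in\cV$,
\begin{align*}
\tfrac12\|u_n-g\|_{2,\pa}^2+\|r\|_2^2
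&\le\cL(u_n,v)+M\|r-v\|_2\\
&\le\cL(u,v_n)+I_{MC}+I_{GP}+M\|r-v\|_2 .
\end{align*}
Also, $\cL(u,v_n)\le\frac12\|u-g\|_{2,\pa}^2+M\|\cA u-f\|_2$. Taking infima over $u$ and $v$, we bound the left-hand side by $M^2\sigma$, where
\[
\sigma=(I_{NN}+I_{MC}+I_{GP})/M^2 .
\]
Together with \eqref{eq:M}, this gives
\[
\|r\|_q\le M\sigma^{1/q},\qquad \|u_n-g\|_{q,\pa}\le M(2\sigma)^{1/q}.
\]
If $d\sigma\le1$, Theorem \ref{thm:stab} yields \eqref{eq:err}. Otherwise \eqref{eq:err} follows from \eqref{eq:M}.

For \eqref{eq:mc}, take a $(\Theta N)^{-1}$-net of the parameter cube with at most $(3\Theta N)^W$ points. Moving to the nearest point of the net changes $\cL$ and $\hat\cL$ by at most $3M^2/N$. Both integrands in $\cL$ are bounded by $M^2$. Hoeffding's inequality for the two averages and a union bound over the net finish the proof.
\end{proof}

\begin{remark}
The sampling term contributes at most $\varepsilon$ to \eqref{eq:err} once $N$ exceeds $d^2W(CM/\varepsilon)^{6q}$, up to logarithmic factors. Since $q$ is independent of $d$, this is polynomial in $d$ and $1/\varepsilon$ whenever $W$, $M$ and $\log\Theta$ are. The same argument with an exponent $q$ of order $d$ would require exponentially many samples.
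\end{remark}

\section{Examples}
In this section $\Omega=\{|x|<\sqrt d\}$, $b=0$ and $c=0$.

\subsection{The threshold is optimal}
We use the classical radial example of Gilbarg and Serrin \cite{GS} and Pucci \cite{Pu}.

\begin{prop}\label{prop:sharp}
Let $K>0$ and $1\le q<q_*(K)$. For all large $d$ there are a measurable $A$ with $\cK(A)=K$ and smooth functions $w_\epsilon$, vanishing on $\pa\Omega$, such that
\[
\lim_{\epsilon\to0}\|A:D^2w_\epsilon\|_q=0,\qquad \liminf_{\epsilon\to0}\|w_\epsilon\|_1>0 .
\]
In particular, the threshold $q_*(K)$ cannot be lowered in Theorem \ref{thm:main}, or in Theorem \ref{thm:stab} with $B=0$.
\end{prop}

\begin{proof}
Let $k=q_*(K)$ and $A=I+(k-1)x\otimes x/|x|^2$, so that $\cK(A)=K$. For $d>k+1$, put $\gamma=(d-1)/k-1>0$. Away from the origin,
\[
A:D^2|x|^{-\gamma}=\gamma\big(k(\gamma+1)-(d-1)\big)|x|^{-\gamma-2}=0 .
\]
Choose a smooth $\Phi$ equal to $|x|^{-\gamma}$ for $|x|\ge1$. For $0<\epsilon<1$, let
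\[
w_\epsilon(x)=\epsilon^{-\gamma}\Phi(x/\epsilon)-d^{-\gamma/2}.
\]
For $|x|\ge\epsilon$ this equals $|x|^{-\gamma}-d^{-\gamma/2}$, so $\|w_\epsilon\|_1$ stays bounded below. By scaling,
\[
\|A:D^2w_\epsilon\|_q=C\epsilon^{d/q-\gamma-2},
\]
with $C$ independent of $\epsilon$. The exponent is positive when $q<dk/(d-1+k)$, which holds for large $d$.

This proves the first assertion and the claim about Theorem \ref{thm:stab}. A lower threshold in \eqref{eq:ell} would give the same lower threshold in Theorem \ref{thm:stab} with $B=0$, by the proof of that theorem.
\end{proof}

For $|x|>\epsilon$, the largest eigenvalue of $D^2w_\epsilon$ is the radial one. The same functions therefore show that the threshold $k$ is optimal for the Bellman operator \eqref{eq:dom} itself, with $f=0$ and $g=0$.

\subsection{Uniform ellipticity is not enough}

\begin{prop}\label{prop:curse}
Let $0<\epsilon\le\frac12$ and let $1\le k\le d$ be an integer. There are a smooth $A$, with $(1-\epsilon)I\le A\le(1+\epsilon)I$ and $\cK(A)\le\epsilon^2k$, and a function $w\in C^2(\overline\Omega)$ vanishing on $\pa\Omega$, such that
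\[
\|w\|_1\ge\frac\epsilon{10(d+2)},\qquad |A:D^2w|\le2,\qquad
\frac{|\{A:D^2w\ne0\}|}{|\Omega|}\le2e^{-\epsilon^2k/50}.
\]
\end{prop}

\begin{proof}
Let $A$ be diagonal, with entries $1+\epsilon\cos(mx_i)$ for $i\le k$ and $1$ otherwise. The bound on $\cK(A)$ follows from $t-\log(1+t)\le t^2$ for $|t|\le\frac12$. Put
\[
Z=\frac1k\sum_{i\le k}\cos(mx_i),\qquad
\zeta=\frac1k\sum_{i\le k}\Big(\cos(mx_i)+\frac\epsilon2\cos(2mx_i)\Big).
\]
Then $-A:D^2Z=m^2(\epsilon/2+\zeta)$.

Let $w$ solve $-A:D^2w=(-\zeta-\epsilon/4)_+$ with zero boundary values. The right-hand side is Lipschitz and at most $2$, so $w\in C^2(\overline\Omega)$. The function
\[
\underline w=\frac{\epsilon(d-|x|^2)}{16d}-\frac{1+Z}{m^2}
\]
is nonpositive on $\pa\Omega$ and satisfies $-A:D^2\underline w\le-\zeta-\epsilon/4$. Hence $w\ge\underline w$, and
\[
\|w\|_1\ge\frac\epsilon{8(d+2)}-\frac2{m^2}.
\]

As $m\to\infty$, the fraction of $\Omega$ on which $\zeta<-\epsilon/4$ tends to the corresponding fraction of a period cell. On that cell, $\zeta$ is an average of $k$ independent centered variables bounded by $5/4$. By Hoeffding's inequality, the fraction is at most $e^{-\epsilon^2k/50}$. It remains to take $m$ large.
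\end{proof}

Take $k=d$ and fix $\epsilon$ and $q$. Then the constant in $\|w\|_q\le C\|A:D^2w\|_q$ must grow exponentially with $d$, however close the ellipticity ratio is to $1$. Moreover, polynomially many uniform samples see a zero residual with probability tending to $1$.

\section{Concluding remarks}
Under bounded anisotropy and drift, an averaged residual controls the averaged error with an exponent that does not depend on the dimension. Without drift, the optimal threshold is given by \eqref{eq:qstar}. On convex domains, this extends the Inf-Sup error analysis to Bellman and Isaacs equations of this class with classical solutions, at polynomial sampling cost for bounded network classes. Theorems \ref{thm:main} and \ref{thm:stab} do not involve the training method, so they also apply to least-squares residual losses.

We have not bounded $I_{NN}$ or $I_{GP}$, so these results do not give a polynomial-time algorithm. We also leave open the endpoint $q=q_*(K)$ and the best power in the boundary term of \eqref{eq:stab}. Finally, Proposition \ref{prop:curse} is compatible with polynomial constants for uniformly elliptic operators with $K=O(\log d)$ and fixed $q$. Our proof does not reach that range, because $q_*(K)$ grows with $K$.

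\appendix
\section*{Appendix}
The following lemma turns the entropy inequality into higher integrability.

\begin{lemma}\label{lem:gehring}
Let $K\ge0$, $s>q_*(K)$ and $p=s/(s-1)$. Let $X$ be a finite measure space and let $0\le\rho\in L^p(X)$. Suppose that for every $\Lambda>1$ some measurable $S\subset X$ satisfies \eqref{eq:entropy}. Then
\[
\int_X\rho^p\le C(K,s)\int_X\rho .
\]
\end{lemma}

\begin{proof}
Put $\gamma=(K+\log s)/(s-1)$. Since $s>q_*(K)$, we have $\gamma<1$. The function
\[
\chi(t)=t\log t-Kt+\gamma(1-t)
\]
is convex, with $\chi(1/s)=0$ and $\chi(1)=-K$. Hence $\chi\ge0$ on $[0,1/s]$ and $\chi\le0$ on $[1/s,1]$. The three conditions in \eqref{eq:entropy} therefore give
\[
\int_{\{\rho>\Lambda/s\}}\chi(\rho/\Lambda)\le\int_S\chi(\rho/\Lambda)\le0 .
\]
Multiply by $\Lambda^{p-1}$ and integrate over $\Lambda>1$. Fubini's theorem applies, since $\rho\in L^p$ and $t^{-p-1}\chi(t)$ is integrable on $(1/s,\infty)$. With the substitution $t=\rho/\Lambda$, we obtain
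\begin{equation}\label{eq:H}
\int_{\{\rho>1/s\}}\rho^pH(\rho)\le0,\qquad H(r)=\int_{1/s}^rt^{-p-1}\chi(t)\,dt .
\end{equation}

We have $\chi'(1/s)=1-s\gamma$ and $\chi''(t)=1/t$. Two integrations by parts give
\[
H(\infty)=\frac{s^{p-1}}{p(p-1)}\Big(\chi'(1/s)+\frac1{p-1}\Big)=\frac{s^p(1-\gamma)}{p(p-1)}>0 .
\]
Thus $H$ is bounded, and $H(r)\ge H(\infty)/2$ for $r\ge r_0=r_0(K,s)$. By \eqref{eq:H},
\[
\int_X\rho^p\le C\int_{\{\rho\le r_0\}}\rho^p\le Cr_0^{p-1}\int_X\rho .\qedhere
\]
\end{proof}

Lemma \ref{lem:dec} uses McCann's Jacobian equation.

\begin{prop}[{\cite[Theorem 4.4]{Mc}}]\label{prop:mccann}
Let $\rho_0,\rho_1\ge0$ be integrable on $\R^d$. Suppose that the gradient of a convex function $\varphi$ transports $\rho_0\,dx$ to $\rho_1\,dx$. Then
\[
\rho_0(x)=\rho_1(\nabla\varphi(x))\det D^2\varphi(x)
\]
for $\rho_0$-almost every $x$.
\end{prop}

\begin{thebibliography}{99}

\bibitem{AGS} L. Ambrosio, N. Gigli, and G. Savar\'e. {\em Gradient flows in metric spaces and in the space of probability measures}. Birkh\"auser, second edition, 2008.

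\bibitem{BR} O. Beznosova and A. Reznikov. Sharp estimates involving $A_\infty$ and $L\log L$ constants, and their applications to PDE. {\em St. Petersburg Math. J.}, 26:27--47, 2015.

\bibitem{CL} Z. Chen and H. Liu. Inf-Sup neural networks for high dimensional PDEs. arXiv:2607.11718, 2026.

\bibitem{CKK} K. Choi, S. Ko, and D. Kwon. Robust training and rigorous error analysis of physics-informed neural networks for the $p$-Laplace equation. arXiv:2608.24205, 2026.

\bibitem{CDG} P. Cort\'es Castillo, W. Dahmen, and J. Gopalakrishnan. Global error estimators for parametric monotone nonlinearities and neural approximations. arXiv:2610.05767, 2026.

\bibitem{DMSV} G. De Philippis, A. R. M\'esz\'aros, F. Santambrogio, and B. Velichkov. BV estimates in optimal transportation and applications. {\em Arch. Ration. Mech. Anal.}, 219:829--860, 2016.

\bibitem{FS} E. B. Fabes and D. W. Stroock. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. {\em Duke Math. J.}, 51:997--1016, 1984.

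\bibitem{Ge} F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. {\em Acta Math.}, 130:265--277, 1973.

\bibitem{GS} D. Gilbarg and J. Serrin. On isolated singularities of solutions of second order elliptic differential equations. {\em J. Analyse Math.}, 4:309--340, 1956.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. {\em Elliptic partial differential equations of second order}. Springer, 2001.

\bibitem{Gr} P. Grisvard. {\em Elliptic problems in nonsmooth domains}. SIAM, 2011.

\bibitem{GuS} B. Gustafsson and M. Sakai. Properties of some balayage operators, with applications to quadrature domains and moving boundary problems. {\em Nonlinear Anal.}, 22:1221--1245, 1994.

\bibitem{HL} X. Huo and H. Liu. Inf-Sup neural networks for high-dimensional elliptic PDE problems. arXiv:2401.17233, 2024.

\bibitem{Kr} N. V. Krylov. Sequences of convex functions and estimates of the maximum of the solution of a parabolic equation. {\em Siberian Math. J.}, 17:226--236, 1976.

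\bibitem{KT} H.-J. Kuo and N. S. Trudinger. New maximum principles for linear elliptic equations. {\em Indiana Univ. Math. J.}, 56:2439--2452, 2007.

\bibitem{MRS} B. Maury, A. Roudneff-Chupin, and F. Santambrogio. A macroscopic crowd motion model of gradient flow type. {\em Math. Models Methods Appl. Sci.}, 20:1787--1821, 2010.

\bibitem{Mc} R. J. McCann. A convexity principle for interacting gases. {\em Adv. Math.}, 128:153--179, 1997.

\bibitem{MMS} L. Modica, S. Mortola, and S. Salsa. A nonvariational second order elliptic operator with singular elliptic measure. {\em Proc. Amer. Math. Soc.}, 84:225--230, 1982.

\bibitem{MZ} J. M\"uller and M. Zeinhofer. Notes on exact boundary values in residual minimisation. arXiv:2105.02550, 2021.

\bibitem{Pu} C. Pucci. Operatori ellittici estremanti. {\em Ann. Mat. Pura Appl.}, 72:141--170, 1966.

\bibitem{RPK} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. {\em J. Comput. Phys.}, 378:686--707, 2019.

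\bibitem{Se} D. Serre. Divergence-free positive symmetric tensors and fluid dynamics. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35:1209--1234, 2018.

\bibitem{SZK} Y. Shin, Z. Zhang, and G. E. Karniadakis. Error estimates of residual minimization using neural networks for linear PDEs. {\em J. Mach. Learn. Model. Comput.}, 4(4), 2023.

\bibitem{SS} J. Sirignano and K. Spiliopoulos. DGM: A deep learning algorithm for solving partial differential equations. {\em J. Comput. Phys.}, 375:1339--1364, 2018.

\bibitem{SmS} I. Smears and E. S\"uli. Discontinuous Galerkin finite element approximation of Hamilton--Jacobi--Bellman equations with Cordes coefficients. {\em SIAM J. Numer. Anal.}, 52:993--1016, 2014.

\bibitem{Ta} G. Talenti. Sopra una classe di equazioni ellittiche a coefficienti misurabili. {\em Ann. Mat. Pura Appl.}, 69:285--304, 1965.

\bibitem{WLHW} C. Wang, S. Li, D. He, and L. Wang. Is $L^2$ physics-informed loss always suitable for training physics-informed neural network? {\em Advances in Neural Information Processing Systems}, 35, 2022.

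\end{thebibliography}
\end{document}
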